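# Sharp dependence on the penalty parameter in the local convergence of an augmented Lagrangian SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the convergence radius of the augmented Lagrangian SQP method of Arada, Raymond and Tröltzsch depends on the penalty parameter $\alpha$, when the splitting variable is initialized consistently. Under the hypotheses of their theorem, the method converges quadratically from a distance of order $(1+\alpha)^{-1/2}$. For problems with a separated cost and a smoothing state equation, we remove strong regularity and allow any bounded closed convex control set. In this case the subproblems are minimized near the solution, errors are measured in weak norms, and the initial state lies in a fixed ball of the strong norm. Quadratic growth alone then gives the exponent $1/2$. If the nonlinearity obeys a one-sided bound, which holds for superposition operators under an integrability condition, the exponent is $1/3$ under quadratic growth and $1/4$ under uniform quadratic growth. Finite-dimensional examples show that each exponent is optimal in its class. The results apply to nonlinear boundary control of the heat equation in dimensions up to three; in dimension three, the last two exponents require a local convexity or concavity condition.

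**Key words.** Augmented Lagrangian SQP method, radius of convergence, penalty parameter, control constraints, quadratic growth, semilinear parabolic equation.

**AMS subject classifications.** 49M15, 49K20, 90C55

## 1. Introduction

This paper concerns the augmented Lagrangian SQP (ALSQP) method for problems of the form

$$\text{(P)}\qquad \text{Minimize } f(y,u)=g(y)+j(u)\quad\text{subject to}\quad y=y^\circ+K(u-\phi(y)),\quad u\in U_{ad}.$$

Here $y$ is the state, $u$ is the control, $K$ is linear, and $U_{ad}$ is convex. For $K=\Lambda^{-1}$ and $y^\circ=0$, the state equation reads $\Lambda y+\phi(y)=u$. The method introduces the variable $z=\phi(y)$ and augments this equation with a penalty parameter $\alpha\ge0$.

Arada, Raymond and Tröltzsch [1, Theorem 5.12] proved local quadratic convergence of this method for a general cost $f(y,u)$. They assume coercivity on the whole kernel of the linearized state equation, together with strong regularity of the optimality system in the sense of Robinson [12]. Their neighbourhood of convergence depends on $\alpha$ in an unspecified way. Newton-type estimates, such as those of Ito and Kunisch [9] for equality constraints, ask that the initial error times $\max\{1,\alpha\}$ be small. Kleis and Sachs [10] studied the rate of the primal variable.

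The second order hypotheses have been weakened for the ordinary SQP method. In finite dimensions, Bonnans [3] dispensed with strong regularity. For box-constrained control problems we mention Tröltzsch [13] and the recent work of Casas and Mateos [5]. The latter treat a method that iterates on the control alone, under a no-gap second order condition and strict complementarity. These papers do not involve a penalty parameter.

Our main result, Theorem 5.5, gives quadratic convergence without strong regularity or strict complementarity, for an arbitrary bounded closed convex $U_{ad}$. If $z_0=\phi(y_0)$, the admissible initial error has the following order.

| Nonlinearity | Second order condition | Radius |
|---|---|---|
| general | quadratic growth | $(1+\alpha)^{-1/2}$ |
| one-sided bound (H5) | quadratic growth | $(1+\alpha)^{-1/3}$ |
| one-sided bound (H5) | uniform quadratic growth | $(1+\alpha)^{-1/4}$ |

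For a quadratic control cost, uniform growth follows from the coercivity assumed in [1]. In our parabolic example with box constraints, it also follows from the second order hypotheses of [5]. All three exponents are optimal for the respective classes of problems. We do not claim that they are attained by each individual problem.

Theorem 5.5 uses the separated form of $f$ and smoothing assumptions which are not made in [1] and are stronger than those of [5]. Its errors are measured in weak norms. We therefore prove separately that the radius $(1+\alpha)^{-1/2}$ holds under exactly the hypotheses of [1], in the norms used there. It is optimal in that setting too.

The exponents $1/3$ and $1/4$ cannot be obtained by treating the augmentation as a small perturbation. After a step of length $\rho$, it changes the Hessian by a term of order $\alpha\rho^2$, which is unbounded on our starting sets as $\alpha\to\infty$. For superposition operators, however, the negative part of this term is only of order $\alpha\rho^4$. We treat the rest as a proximal term and control its effect on the multiplier.

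Several tools are borrowed. The interpretation of the augmentation as a shift of the multiplier appears in [1]. Comparing a perturbed minimizer with the reference solution under a growth condition is standard [4]. Lyapunov functions made of a Lagrangian and the squared last step are used, for instance, in [2].

Section 2 lists the assumptions, and Section 3 verifies them for a parabolic problem. Section 4 discusses the growth conditions. Convergence is proved in Section 5, and Section 6 shows that the exponents are sharp.

## 2. General assumptions

Let $U$ be a Banach space, continuously and densely imbedded in a Hilbert space $U_2$ with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $Y$ be a Banach space that carries a second norm $\|y\|\le c\|y\|_Y$. Thus norms without subscript are the weak ones. For a bilinear map $M$ we write $M\eta^2=M[\eta,\eta]$. The letter $c$ denotes constants that are independent of $\alpha$, of the iteration index and of the starting point.

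We fix a feasible pair $(\bar y,\bar u)$ and a closed ball $B\subset Y$ centered at $\bar y$, and put $\bar z=\phi(\bar y)$.

**(H1)** The set $U_{ad}\subset U$ is convex, bounded in $U$ and closed in $U_2$. The function $j:U_2\to\mathbb R$ is convex and continuous. We have $K\in\mathcal L(U,Y)$, and $\|Kh_i\|_Y\to0$ whenever $(h_i)$ is bounded in $U$ and tends weakly to zero in $U_2$.

**(H2)** The maps $g:Y\to\mathbb R$ and $\phi:Y\to U$ are of class $C^2$, and $\phi''$ is bounded on $B$. The operators $I+K\phi'(y)$, $y\in B$, have uniformly bounded inverses in $\mathcal L(Y)$.

Put $S(y)=(I+K\phi'(y))^{-1}K$ and $\bar S=S(\bar y)$.

**(H3)** For $y\in B$, $h\in U$ and $\eta,\zeta\in Y$,
$$\|S(y)h\|\le c\|h\|,\qquad |g'(y)\eta|+\|\phi'(y)\eta\|\le c\|\eta\|,$$
$$|g''(y)[\eta,\zeta]|+\|\phi''(y)[\eta,\zeta]\|\le c\|\eta\|\|\zeta\|.$$

The multiplier $\bar p\in U_2$ and the function $\ell$ are defined by
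$$\langle\bar p,h\rangle=-g'(\bar y)\bar Sh\quad(h\in U),\qquad \ell(y)=g(y)+\langle\bar p,\phi(y)\rangle. \tag{2.1}$$

**(H4)** For $y,y'\in B$, we have $|(\ell''(y)-\ell''(y'))[\eta,\zeta]|\le c\|y-y'\|\|\eta\|\|\zeta\|$.

Assumptions (H1)–(H4) are in force throughout, except in Section 5.4. Set
$$R(y,y')=\phi(y)-\phi(y')-\phi'(y')(y-y').$$
For $y,y'\in B$ we have
$$\|R(y,y')\|\le c\|y-y'\|^2,\qquad \|R(y,y')\|_U\le c\|y-y'\|_Y^2, \tag{2.2}$$
$$S(y)h-\bar Sh=-\bar S(\phi'(y)-\phi'(\bar y))S(y)h,\qquad \|S(y)h-\bar Sh\|\le c\|y-\bar y\|\|h\|. \tag{2.3}$$

The next assumption is used only where it is mentioned.

**(H5)** For $y,y'\in B$ and $\eta\in Y$, we have $\langle R(y,y'),\phi''(y)\eta^2\rangle\ge-c\|y-y'\|^4\|\eta\|^2$.

**Lemma 2.1.** *Let $U=L^\infty(X)$ and $U_2=L^2(X)$ for a finite measure space $X$. Let $\phi(y)=\varphi(\cdot,\tau y)$ with $\tau\in\mathcal L(Y,U)$, where $\varphi''(x,\cdot)$ is Lipschitz on bounded intervals, uniformly in $x$. Then (H5) holds in each of the following cases:*

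1. *$\|\tau\eta\|_{L^6}\le c\|\eta\|$ for all $\eta\in Y$.*
2. *For almost every $x$, the function $\varphi''(x,\cdot)$ does not change sign on an interval of fixed length centered at $(\tau\bar y)(x)$, and $B$ is small enough.*

*Proof.* Put $s=\tau(y-y')$. Pointwise,
$$R(y,y')\,\varphi''(\tau y)=s^2\int_0^1(1-\theta)\,\varphi''(\tau y'+\theta s)\,\varphi''(\tau y)\,d\theta .$$
In the second case this is nonnegative. In general it is at least $-cs^4$, because $ab\ge-(a-b)^2/4$ for real $a,b$. In the first case we conclude from $\int s^4(\tau\eta)^2\le\|s\|_{L^6}^4\|\tau\eta\|_{L^6}^2$. □

## 3. Example: boundary control of the heat equation

Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded domain with $C^2$ boundary $\Gamma$, and let $\Sigma=\Gamma\times(0,T)$. The model problem of [1] is

$$\text{(E)}\qquad\text{Minimize }\ \frac12\|y(T)-y_T\|_{L^2(\Omega)}^2-\int_\Sigma a_yy+\int_\Sigma\Big(\frac\kappa2u^2+a_uu\Big)$$

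subject to $u\in U_{ad}$ and
$$y_t-\Delta y=d\ \text{ in }\Omega\times(0,T),\qquad y(0)=y_\Omega,\qquad \partial_\nu y+y=b+u-\varphi(y)\ \text{ on }\Sigma.$$
All data are bounded, $\kappa>0$, and $\varphi$ is nondecreasing and locally of class $C^{2,1}$. We allow any convex $U_{ad}$ that is bounded in $U=L^\infty(\Sigma)$ and closed in $U_2=L^2(\Sigma)$.

Only $y|_\Sigma$ and $y(T)$ enter the cost and the nonlinearity. We identify a state with this pair and take
$$Y=L^\infty(\Sigma)\times L^\infty(\Omega),\qquad \|y\|=\|y\|_{L^m(\Sigma)}+\|y(T)\|_{L^2(\Omega)},$$
where $m=6$ for $N\le2$ and $m=4$ for $N=3$. The element $y^\circ$ solves the linear equation with data $d,y_\Omega,b$. The element $Kh$ solves it with zero source, zero initial value and Robin datum $h$. Thus
$$(Kh)(x,t)=\int_0^t\!\!\int_\Gamma k(t-t',x,\xi)h(\xi,t')\,d\xi\,dt'.$$
The Robin heat kernel $k$ is continuous on $(0,T]\times\bar\Omega^2$ and satisfies the Gaussian bound (see [7])
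$$0\le k(t,x,\xi)\le ct^{-N/2}e^{-|x-\xi|^2/(ct)}.$$
We check the assumptions.

- We have $\int_\Omega k\,dx\le c$ and $\int_\Gamma k\,d\xi\le ct^{-1/2}$. By Schur's test, $K$ is bounded from $L^r(\Sigma)$ into $L^r(\Sigma)\times L^r(\Omega)$ for $1\le r\le\infty$. Moreover $\int_\Gamma k^{6/5}d\xi\le ct^{-1/2-N/10}$, so $K$ is bounded from $L^6(\Sigma)$ into $Y$.

- We have $k\le c(|x-\xi|+\sqrt t)^{-N}$, and parabolic balls of radius $\rho$ in $\Sigma$ have measure at most $c\rho^{N+1}$. Hence the kernel on $\Sigma\times\Sigma$ lies in weak $L^{(N+1)/N}$, uniformly in either variable. For $N=2,3$, the weak-type Young inequality [8, Theorem 6.36] gives boundedness from $L^2(\Sigma)$ into $L^m(\Sigma)$, since $1/m=1/2-1/(N+1)$. For $N=1$, use Young's inequality and $t^{-1/2}\in L^{3/2}(0,T)$. Thus $\|Kh\|\le c\|h\|$.

- Cut off $k$ continuously for $t\le\epsilon$. The resulting operator is compact from $L^2(\Sigma)$ into $Y$. By Schur's test, the remainder tends to zero as $\epsilon\to0$, both in $\mathcal L(U,Y)$ and as an operator from $L^2(\Sigma)$ into $L^2(\Sigma)\times L^2(\Omega)$. This proves (H1), and also compactness of $K$ between the latter spaces.

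- The operator $S(y)$ solves the problem with Robin coefficient $1+\varphi'(y)\ge1$, and $(I+K\phi'(y))^{-1}=I-S(y)\phi'(y)$. The comparison principle gives $|S(y)h|\le K|h|$ pointwise. So $S(y)$ inherits the bounds of $K$. Since $m\ge4$, (H2) and (H3) follow.

- The $L^1$ bound for $\bar S$ shows that $\bar p\in L^\infty(\Sigma)$. Hölder's inequality then gives (H4).

By Lemma 2.1, (H5) always holds for $N\le2$. For $N=3$ it holds if $\varphi$ is convex, or concave, on an open interval containing the essential range of $\bar y|_\Sigma$. This covers the Stefan–Boltzmann law $\varphi(y)=|y|^3y$ when the optimal boundary temperature has a positive lower bound.

## 4. Optimality conditions

A pair $(u,p)\in U_{ad}\times U_2$ satisfies the *minimum condition* if
$$j(u')-j(u)-\langle p,u'-u\rangle\ge0\qquad\text{for all }u'\in U_{ad}. \tag{4.1}$$
We assume that $(\bar u,\bar p)$ satisfies (4.1). This is the first order necessary condition for (P). Define
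$$D(u',u,p)=j(u')-j(u)-\langle p,u'-u\rangle+\tfrac12\ell''(\bar y)(\bar S(u'-u))^2,$$
$$Q(u)=D(u,\bar u,\bar p),\qquad U_\delta=\{u\in U_{ad}:\|u-\bar u\|\le\delta\}.$$

**(QG)** *Quadratic growth.* There are $\sigma,\delta>0$ such that $Q(u)\ge\sigma\|u-\bar u\|^2$ on $U_\delta$.

**(UG)** *Uniform quadratic growth.* There are $\sigma,\delta>0$ such that $D(u',u,p)\ge\sigma\|u'-u\|^2$ whenever $u,u'\in U_\delta$, $\|p-\bar p\|\le\delta$, and $(u,p)$ satisfies (4.1).

Clearly (UG) implies (QG). Condition (UG) is a version of the uniform second order growth condition of [4]. If $j(u)=\frac\kappa2\|u\|^2+\langle a_u,u\rangle$, put
$$\mathcal Q(h)=\kappa\|h\|^2+\ell''(\bar y)(\bar Sh)^2 .$$
Then (4.1) gives $D(u',u,p)\ge\frac12\mathcal Q(u'-u)$. The condition (SSC) of [1] requires $\mathcal Q$ to be coercive on all of $U$, so it implies (UG) for every $U_{ad}$.

We shall work with
$$j_0(u)=j(u)-j(\bar u)-\langle\bar p,u-\bar u\rangle,\qquad G(y)=\ell(y)-\ell(\bar y)-\ell'(\bar y)(y-\bar y).$$
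Note that $G(\bar y)=0$, $G'(\bar y)=0$ and $G''=\ell''$. Applying $g'(\bar y)$ to the identity in (2.3) yields
$$g'(y)S(y)h=-\langle\bar p,h\rangle+G'(y)S(y)h. \tag{4.2}$$

**Lemma 4.1.** *Let $y=y^\circ+K(u-z)\in B$, $h=u-\bar u$ and $r=\phi(y)-z$. Put $V=j_0(u)+G(y)$. Then $V=f(y,u)-f(\bar y,\bar u)+\langle\bar p,r\rangle$. If $\|y-\bar y\|$, $\|h\|$ and $\|r\|$ are sufficiently small, then*
$$\|y-\bar y\|\le c(\|h\|+\|r\|),\qquad |V-Q(u)|\le c(\|h\|+\|r\|)(\|h\|^2+\|r\|).$$

*Proof.* Subtracting the equations for $y$ and $\bar y$ gives $y-\bar y=\bar S(h+r-R(y,\bar y))$. Together with (2.1), this proves the formula for $V$. By (2.2) it also gives the first estimate and
$$\|y-\bar y-\bar Sh\|\le c(\|h\|^2+\|r\|).$$
By (H4), $G(y)=\frac12\ell''(\bar y)(y-\bar y)^2+O(\|y-\bar y\|^3)$, and the second estimate follows. □

By (H1) and the implicit function theorem, every admissible $u$ close to $\bar u$ in $U_2$ has a unique state close to $\bar y$ in $Y$. Lemma 4.1 with $r=0$ shows that (QG) is equivalent to local quadratic growth of the reduced cost in $U_2$.

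For box constraints, both conditions can be checked by a familiar compactness argument; compare [6]. Consider (E) with $U_{ad}=\{u:u_a\le u\le u_b\}$. Put $\bar\lambda=\kappa\bar u+a_u-\bar p$ and
$$C_0=\{h\in L^2(\Sigma):h=0\text{ where }\bar\lambda\ne0\},$$
$$C=\{h\in C_0:h\ge0\text{ where }\bar u=u_a,\ h\le0\text{ where }\bar u=u_b\}.$$

**Lemma 4.2.** *If $\mathcal Q>0$ on $C\setminus\{0\}$, then (QG) holds. If $\mathcal Q>0$ on $C_0\setminus\{0\}$, then (UG) holds.*

*Proof.* Suppose that (UG) fails. Then there are pairs $(u_i,p_i)\to(\bar u,\bar p)$ satisfying (4.1), and admissible $u_i'\to\bar u$, such that
$$D(u_i',u_i,p_i)<\rho_i^2/i,\qquad \rho_i=\|u_i'-u_i\|>0.$$
We may assume that $h_i=(u_i'-u_i)/\rho_i$ converges weakly to some $h$. Put $\lambda_i=\kappa u_i+a_u-p_i$. By (4.1), $\lambda_ih_i\ge0$ almost everywhere, so
$$\rho_i^{-1}\int_\Sigma|\lambda_ih_i|+\tfrac12\mathcal Q(h_i)<1/i .$$
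Hence $\int|\lambda_ih_i|\to0$. Since $\lambda_i\to\bar\lambda$ in $L^2$, weak lower semicontinuity gives $\int|\bar\lambda h|=0$, that is, $h\in C_0$.

The operator $\bar S=K(I-\phi'(\bar y)\bar S)$ is compact into $L^2(\Sigma)\times L^2(\Omega)$. So the second term of $\mathcal Q$ is weakly sequentially continuous, and $\mathcal Q(h)\le0$. Therefore $h=0$. But then $\mathcal Q(h_i)\to\kappa>0$, a contradiction.

For (QG), take $(u_i,p_i)=(\bar u,\bar p)$. The sign conditions then pass to the limit, so that $h\in C$. □

Under strict complementarity we have $C=C_0$. Thus the second order hypotheses of [5] imply (UG).

## 5. Augmented Lagrangian method

### 5.1. The iteration

We use the reduced form of the method from [1, Theorem 5.1], in which the multiplier of the equation $z=\phi(y)$ is written as $-p_n$. Given $(y_n,z_n,p_n)\in B\times U\times U_2$, put $S_n=S(y_n)$ and
$$r_n=\phi(y_n)-z_n,\qquad q_n=p_n+\alpha r_n,\qquad M_n=g''(y_n)+\langle q_n,\phi''(y_n)[\cdot,\cdot]\rangle .$$
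The subproblem is
$$(\mathrm{QP}_n)\qquad\begin{aligned}&\text{Minimize }\ j(u)+g'(y_n)(y-y_n)+\tfrac12M_n(y-y_n)^2\\&\text{subject to }\ y=y^\circ+K\big(u-\phi(y_n)-\phi'(y_n)(y-y_n)\big),\quad u\in U_{ad}.\end{aligned}$$
From a solution $(y_{n+1},u_{n+1})$ we obtain $s_{n+1}=y_{n+1}-y_n$ and
$$z_{n+1}=\phi(y_n)+\phi'(y_n)s_{n+1},\qquad \langle p_{n+1},h\rangle=-g'(y_n)S_nh-M_n[s_{n+1},S_nh]\quad(h\in U). \tag{5.1}$$
For quadratic $j$ this is the method of [1]. A nonquadratic $j$ is kept unchanged in the subproblem. The iteration depends on the starting point only through $y_0$ and $q_0$, and $q_0=p_0$ if $z_0=\phi(y_0)$.

The constraint of $(\mathrm{QP}_n)$ is equivalent to
$$y-\bar y=S_n\big(u-\bar u+R(\bar y,y_n)\big). \tag{5.2}$$
Consequently,
$$\|y-\bar y\|_Y\le c_0\big(\|K(u-\bar u)\|_Y+\|y_n-\bar y\|_Y^2\big). \tag{5.3}$$
Fix a ball $B_0\subset B$ centered at $\bar y$, with radius $\rho_0\le1/(2c_0)$. By (H1), we can decrease the number $\delta$ in (QG) or (UG) so that $c_0\|K(u-\bar u)\|_Y\le\rho_0/2$ on $U_\delta$. This $\delta$ does not depend on $\alpha$ and remains fixed.

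The subproblem may be nonconvex, so a selection rule is needed. *We let $u_{n+1}$ be any minimizer of $(\mathrm{QP}_n)$ over $U_\delta$.* Such a minimizer exists, because $U_\delta$ is weakly compact and the cost is weakly sequentially lower semicontinuous by (H1). By (5.3), all states stay in $B_0$ if $y_0\in B_0$, which we assume from now on.

If $\|u_{n+1}-\bar u\|<\delta$, then $u_{n+1}$ is a local solution of $(\mathrm{QP}_n)$ itself. In this case (5.1) and the convexity of $j$ show that $(u_{n+1},p_{n+1})$ satisfies (4.1). Remark 5.6 explains why the selection rule requires no knowledge of $\bar u$.

### 5.2. Estimates for one step

We write $\beta=1+\alpha$ and
$$h_n=u_n-\bar u,\qquad e_n=\|y_n-\bar y\|,\qquad \pi_n=\|p_n-\bar p\|,\qquad \mu_n=\|q_n-\bar p\| .$$
We have $M_n=G''(y_n)+W_n$, where $W_n=\langle q_n-\bar p,\phi''(y_n)[\cdot,\cdot]\rangle$. Let $\nu_n$ be the least nonnegative number such that $W_n\eta^2\ge-\nu_n\|\eta\|^2$ on $Y$. Then
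$$|W_n[\eta,\zeta]|\le c\mu_n\|\eta\|\|\zeta\|,\qquad \nu_n\le c\mu_n .$$
For $n\ge1$ we have $r_n=R(y_n,y_{n-1})$, and therefore
$$\|r_n\|\le c\|s_n\|^2,\qquad \mu_n\le\pi_n+c\alpha\|s_n\|^2, \tag{5.4}$$
$$\nu_n\le c(\pi_n+\alpha\|s_n\|^4)\qquad\text{if (H5) holds}. \tag{5.5}$$
Thus $\nu_n$ can be small while $\mu_n$ is large.

**Lemma 5.1.** *Put $\omega_n(\eta)=(W_n\eta^2+2\nu_n\|\eta\|^2)^{1/2}$. Then*
$$|W_n[\eta,\zeta]|\le\omega_n(\eta)\,\omega_n(\zeta),\qquad \omega_n(\eta)\le c\sqrt{\mu_n}\,\|\eta\| .$$

*Proof.* For real $t$ we have $W_n(\eta+t\zeta)^2\ge-2\nu_n(\|\eta\|^2+t^2\|\zeta\|^2)$. Hence
$$\omega_n(\eta)^2+2tW_n[\eta,\zeta]+t^2\omega_n(\zeta)^2\ge0 .$$
The first inequality follows from the discriminant. The second is immediate. □

Let $\hat s_n(u)=y-y_n$, with $y$ given by (5.2). The next lemma imposes no bound on $\mu_n$.

**Lemma 5.2.** *Assume (QG). There is $\epsilon_0\in(0,1]$ such that $e_n+\nu_n\le\epsilon_0$ implies*
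$$\|h_{n+1}\|+e_{n+1}\le ce_n\big(e_n+\min\{\mu_n,\sqrt{\mu_n}\}\big), \tag{5.6}$$
$$\pi_{n+1}\le ce_n(e_n+\mu_n), \tag{5.7}$$
$$\pi_{n+1}\le c\big(e_n+\|s_{n+1}\|+\sqrt{\mu_n}\,\omega_n(s_{n+1})\big), \tag{5.8}$$
*and, for all $u\in U_\delta$,*
$$Q(u_{n+1})+\omega_n(s_{n+1})^2\le c\big(Q(u)+\omega_n(\hat s_n(u))^2+e_n^2\big). \tag{5.9}$$

*Proof.* Put $\bar s=\hat s_n(\bar u)=\bar y-y_n+S_nR(\bar y,y_n)$. Then $\|\bar s\|\le ce_n$, and $\hat s_n(u)=\bar s+S_nh$ for $h=u-\bar u$. By $G'(\bar y)=0$, (H4) and (2.2), the functional $b_n=G'(y_n)+G''(y_n)\bar s$ satisfies $|b_n\eta|\le ce_n^2\|\eta\|$.

By (4.2), the cost of $(\mathrm{QP}_n)$ equals, up to a constant,
$$m(u)=j_0(u)+b_nS_nh+\tfrac12G''(y_n)(S_nh)^2+\tfrac12W_n\hat s_n(u)^2 .$$
Using (2.3) and (H4), we obtain
$$m(u)=Q(u)+\tfrac12W_n\hat s_n(u)^2+\vartheta(u),\qquad |\vartheta(u)|\le c(e_n^2\|h\|+e_n\|h\|^2). \tag{5.10}$$

Let $\eta=S_nh_{n+1}$. For small $\epsilon_0$, the inequality $m(u_{n+1})\le m(\bar u)$ and (QG) give
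$$\frac\sigma2\|h_{n+1}\|^2+\frac12\omega_n(\eta)^2\le ce_n^2\|h_{n+1}\|+|W_n[\bar s,\eta]| .$$
The last term is at most $c\mu_ne_n\|h_{n+1}\|$. By Lemma 5.1, it is also at most $c\sqrt{\mu_n}\,e_n\omega_n(\eta)$. These two bounds give, respectively,
$$\|h_{n+1}\|\le ce_n(e_n+\mu_n),\qquad \|h_{n+1}\|+\omega_n(\eta)\le ce_n(e_n+\sqrt{\mu_n}).$$
Since $e_{n+1}\le c(\|h_{n+1}\|+e_n^2)$ by (5.2), this proves (5.6).

From (5.1) and (4.2), for $h\in U$,
$$\langle p_{n+1}-\bar p,h\rangle=-G'(y_n)S_nh-G''(y_n)[s_{n+1},S_nh]-W_n[s_{n+1},S_nh]. \tag{5.11}$$
Lemma 5.1 now gives (5.8). Inserting $s_{n+1}=\bar s+\eta$ instead, we find
$$\pi_{n+1}\le c\big(e_n^2+\|h_{n+1}\|+\mu_ne_n+\sqrt{\mu_n}\,\omega_n(\eta)\big).$$
This implies (5.7), because $2\sqrt{\mu_n}\,e_n\le\mu_n+e_n^2$.

Finally, $\|\hat s_n(u)\|\le c(e_n+\|h\|)$. For small $\epsilon_0$ and $u\in U_\delta$, (5.10) and (QG) therefore yield
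$$\big|m(u)-Q(u)-\tfrac12\omega_n(\hat s_n(u))^2\big|\le\tfrac12Q(u)+ce_n^2 .$$
Now (5.9) follows from $m(u_{n+1})\le m(u)$. □

The final phase of the iteration is governed by the scaled error
$$t_n=\sqrt\beta\,e_n+\mu_n .$$

**Lemma 5.3.** *Assume (QG). There is $\theta>0$, independent of $\alpha$, such that $t_n\le\theta$ implies*
$$e_n+\nu_n\le\epsilon_0,\qquad t_{n+1}\le ct_n^2\le t_n/2,\qquad \|h_{n+1}\|\le ct_n^2\le\delta/4 .$$

*Proof.* We have $e_n+\nu_n\le ct_n$, so Lemma 5.2 applies for small $\theta$. It gives
$$\sqrt\beta\,(\|h_{n+1}\|+e_{n+1})+\pi_{n+1}\le ct_n^2,\qquad \|s_{n+1}\|\le ce_n .$$
By (5.4), $\mu_{n+1}\le\pi_{n+1}+c\alpha e_n^2\le ct_n^2$. □

To reach this phase from farther away, we use a descent property. For $n\ge1$ put
$$V_n=j_0(u_n)+G(y_n),\qquad A_n=\big(Q(u_n)+\|s_n\|^2\big)^{1/2}.$$

**Lemma 5.4.** *Assume (UG). There are $\sigma_1,\epsilon_1>0$ such that $\Phi_n=V_n+\sigma_1\|s_n\|^2$ has the following properties for $n\ge1$.*

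(a) *If $e_n,\|h_n\|,\|s_n\|\le\epsilon_1$, then $e_n+\|h_n\|\le cA_n$ and $c^{-1}A_n^2\le\Phi_n\le cA_n^2$.*

(b) *If $e_n,e_{n+1},\nu_n,\pi_{n+1},\|s_n\|\le\epsilon_1$ and $\|h_{n+1}\|<\delta$, then $\Phi_{n+1}+\sigma_1\|s_{n+1}\|^2\le\Phi_n$.*

*Proof.* We begin with (b). Put $v=u_{n+1}-u_n$ and $s=s_{n+1}$. Since $y_n=y^\circ+K(u_n-z_n)$ for $n\ge1$, we have
$$\hat s_n(u_n)=-S_nr_n,\qquad s=S_n(v-r_n). \tag{5.12}$$
Taking $h=v-r_n$ in (5.11) gives
$$\langle p_{n+1}-\bar p,v-r_n\rangle=-G'(y_n)s-G''(y_n)s^2-W_ns^2 .$$
By the definition of $D$ and by (H4),
$$j_0(u_n)-j_0(u_{n+1})=D(u_n,u_{n+1},p_{n+1})-\langle p_{n+1}-\bar p,v\rangle-\tfrac12\ell''(\bar y)(\bar Sv)^2,$$
$$G(y_n)-G(y_{n+1})=-G'(y_n)s-\tfrac12G''(y_n)s^2+O(\|s\|^3).$$
Combining the three relations, we obtain
$$\begin{aligned}V_n-V_{n+1}={}&D(u_n,u_{n+1},p_{n+1})+W_ns^2-\langle p_{n+1}-\bar p,r_n\rangle\\&+\tfrac12\big[G''(y_n)s^2-\ell''(\bar y)(\bar Sv)^2\big]+O(\|s\|^3).\end{aligned}$$

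The pair $(u_{n+1},p_{n+1})$ satisfies (4.1). If $\epsilon_1\le\delta$, the first term is therefore at least $\sigma\|v\|^2$. The second is at least $-\epsilon_1\|s\|^2$. Moreover, $\|s\|\le2\epsilon_1$, and (5.12) and (2.3) give
$$\|s\|\le c(\|v\|+\|r_n\|),\qquad \|s-\bar Sv\|\le c(e_n\|v\|+\|r_n\|).$$
For small $\epsilon_1$, Young's inequality and (5.4) now yield
$$V_n-V_{n+1}\ge\frac\sigma2\|v\|^2-c\|r_n\|^2-\epsilon_1\|r_n\|\ge2\sigma_1\|s\|^2-c\epsilon_1\|s_n\|^2 .$$
Here $\sigma_1>0$ and $c$ do not depend on $\epsilon_1$. Choosing $c\epsilon_1\le\sigma_1$ proves (b).

For (a), Lemma 4.1, (5.4) and (QG) give $e_n+\|h_n\|\le cA_n$ and $|V_n-Q(u_n)|\le c\epsilon_1A_n^2$. It remains to decrease $\epsilon_1$. □

### 5.3. The convergence theorem

Put $E_n=\|y_n-\bar y\|+\|z_n-\bar z\|+\|p_n-\bar p\|$.

**Theorem 5.5.** *Assume (H1)–(H4). There are constants $\varepsilon,C>0$, independent of $\alpha\ge0$, with the following property. Let $(y_0,z_0,p_0)\in B_0\times U\times U_2$, put $q_0=p_0+\alpha(\phi(y_0)-z_0)$, and suppose that one of the following holds:*

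(i) *(QG) holds, $\ \|y_0-\bar y\|\le\varepsilon(1+\alpha)^{-1/2}$, and $\|q_0-\bar p\|\le\varepsilon$.*

(ii) *(QG) and (H5) hold, and $\ \|y_0-\bar y\|+\|q_0-\bar p\|\le\varepsilon(1+\alpha)^{-1/3}$.*

(iii) *(UG) and (H5) hold, $\ \|y_0-\bar y\|\le\varepsilon(1+\alpha)^{-1/4}$, and $\|q_0-\bar p\|\le\varepsilon$.*

*Then every sequence generated as in Section 5.1 satisfies $\|u_{n+1}-\bar u\|\le\delta/4$ for $n\ge0$, so it consists of local solutions of the subproblems. We have $y_n\to\bar y$ in $Y$ and $(u_n,z_n,p_n)\to(\bar u,\bar z,\bar p)$ in $U_2^3$, and*
$$\|u_{n+1}-\bar u\|+E_{n+1}\le C(1+\alpha)E_n^2\qquad\text{for all }n\ge0. \tag{5.13}$$
*Moreover,*
$$t_{n+1}\le Ct_n^2\quad\text{and}\quad t_{n+1}\le t_n/2\qquad\text{for all }n\ge n_0, \tag{5.14}$$
*where $n_0=0$ in case (i), $n_0=2$ in case (ii), and $n_0\le C\big(1+(1+\alpha)\|y_0-\bar y\|^2\big)$ in case (iii).*

*Proof.* In each case we show that $t_{n_0}\le\theta$, and that $e_n+\nu_n\le\epsilon_0$ and $\|h_{n+1}\|\le\delta/4$ for $n<n_0$. The constants $c$ below do not depend on $\varepsilon$.

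*Step 1. Case (i).* Here $t_0\le2\varepsilon$, so it suffices to take $\varepsilon\le\theta/2$.

*Step 2. Case (ii).* Put $\rho=e_0+\mu_0$, so that $\beta\rho^3\le\varepsilon^3$. Lemma 5.2 gives
$$\|h_1\|+e_1+\pi_1\le c\rho^2,\qquad \|s_1\|\le c\rho .$$
By (5.4) and (5.5), $\mu_1\le c\beta\rho^2$ and $\nu_1\le c(\rho^2+\alpha\rho^4)\le c\varepsilon$. So Lemma 5.2 applies again, and
$$\|h_2\|+e_2\le c\sqrt\beta\,\rho^3,\qquad \pi_2\le c\beta\rho^4 .$$
Since $\|s_2\|\le e_1+e_2$, (5.4) yields
$$t_2\le c(\beta\rho^3+\beta\rho^4+\beta^2\rho^6)\le c\varepsilon^3 .$$
All required bounds hold for small $\varepsilon$.

*Step 3. Case (iii): the iterates stay close.* Now $\beta e_0^4\le\varepsilon^4$ and $\nu_0\le c\varepsilon$. From (5.6), (5.7), and (5.9) with $u=\bar u$, we get
$$e_1+\|h_1\|+\pi_1+A_1\le ce_0 .$$
Lemma 5.4(a) then gives $\Phi_1\le ce_0^2$.

Put $\epsilon_*=\min\{\epsilon_0,\epsilon_1\}$. Fix $\epsilon_2\in(0,\epsilon_*]$ such that $c\epsilon_2\le\epsilon_*/4$ for the constant $c$ in (5.5). We prove by induction that, for small $\varepsilon$ and all $n\ge1$,
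$$e_n,\ \|h_n\|,\ \|s_n\|\le\epsilon_1,\qquad \pi_n\le\epsilon_2,\qquad \Phi_n\le\Phi_1. \tag{5.15}$$
This holds for $n=1$. Suppose that it holds for some $n$. By Lemma 5.4(a), $e_n+A_n\le ce_0$. Hence (5.4) and (5.5) give
$$e_n+\nu_n\le\epsilon_*/4+c\varepsilon\le\epsilon_*,\qquad \mu_n\le1+c\alpha e_0^2 .$$
By (5.12) and Lemma 5.1,
$$\omega_n(\hat s_n(u_n))^2\le c\mu_n\|r_n\|^2\le c(1+\alpha e_0^2)e_0^4\le ce_0^2 .$$
We apply (5.9) with $u=u_n$. Together with (QG) and (5.2), it gives
$$\|h_{n+1}\|+e_{n+1}+\|s_{n+1}\|+\omega_n(s_{n+1})\le ce_0 .$$
Then (5.8) yields
$$\pi_{n+1}\le c\big(e_0+\sqrt\alpha\,e_0^2\big)\le c\varepsilon .$$
None of these constants depends on $n$. For small $\varepsilon$ we thus have $\|h_{n+1}\|\le\delta/4$, Lemma 5.4(b) applies, and (5.15) holds for $n+1$.

Summing the inequalities of Lemma 5.4(b), and using $\Phi_n\ge0$, we also obtain
$$\sum_{n\ge1}\|s_n\|^2\le ce_0^2,\qquad \sup_{n\ge1}\pi_n\le c\varepsilon. \tag{5.16}$$

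*Step 4. Case (iii): entry into the final phase.* Let $\theta'>0$. By (5.16), there is an odd index $n\le c(1+\beta e_0^2/\theta')$ with
$$\beta(\|s_n\|^2+\|s_{n+1}\|^2)\le\theta' .$$
For this index, $\mu_n\le c(\varepsilon+\theta')$. If $\varepsilon$ and $\theta'$ are small, (5.6) gives $e_{n+1}\le e_n/2$, and hence $e_n\le2\|s_{n+1}\|$. Therefore
$$t_n\le2\sqrt{\theta'}+c(\varepsilon+\theta').$$
We fix $\theta'$ and then $\varepsilon$ so that the right-hand side is at most $\theta$, and take $n_0=n$.

*Step 5. Conclusion.* Lemma 5.3 gives (5.14), and shows that $t_n\to0$ and $h_n\to0$. It also shows that Lemma 5.2 applies at all remaining steps. We have
$$z_{n+1}-\bar z=\phi'(y_n)(y_{n+1}-\bar y)-R(\bar y,y_n).$$
Thus (5.6) and (5.7) imply
$$\|h_{n+1}\|+E_{n+1}\le ce_n(e_n+\mu_n).$$
In particular, $E_n\to0$. Since $\mu_n\le\pi_n+\alpha\|r_n\|\le c\beta E_n$, we obtain (5.13). Finally, (5.3) gives
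$$\|y_{n+1}-\bar y\|_Y\le c_0\|Kh_{n+1}\|_Y+\tfrac12\|y_n-\bar y\|_Y,$$
and $\|Kh_n\|_Y\to0$ by (H1). Hence $y_n\to\bar y$ in $Y$. □

**Remark 5.6.** Suppose that $\|u_0-\bar u\|\le\delta/4$. The set $\{u\in U_{ad}:\|u-u_n\|\le\delta/2\}$ lies between $U_{\delta/4}$ and $U_\delta$. Minimizing over this trust region therefore gives the same iterates, and the trust region constraint need not involve $\bar u$.

If $j$ is quadratic and $\mathcal Q$ is coercive on $U$, as in [1], no localization is needed. Indeed, the Hessian of the subproblem is at least $\mathcal Q(h)-c(e_n+\nu_n)\|h\|^2$. For small $\epsilon_0$, the iterate $u_{n+1}$ is thus the unique global solution of $(\mathrm{QP}_n)$.

### 5.4. The strongly regular case

In this subsection we use the setting and the norms of [1], with a general cost $f(y,u)$. Write $v=(y,u)$, $x=(v,p)$ and $L=f+\langle p,\Lambda y+\phi(y)-u\rangle$. The optimality system is
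$$0\in F(x)+\mathcal N(x),\qquad F(v,p)=\big(L_v(v,p),\ \Lambda y+\phi(y)-u\big),$$
where $\mathcal N$ contains the normal cone of $U_{ad}$. Under the hypotheses of [1, Theorem 5.12], the following facts are available from Section 5 of that paper.

- The derivative $F'$ is Lipschitz near $\bar x$, and $\phi''$ is bounded near $\bar y$.
- Solutions near $\bar x$ of $\xi\in F(\bar x)+F'(\bar x)(x-\bar x)+\mathcal N(x)$, with $\xi$ small, satisfy $\|x-\bar x\|\le c\|\xi\|$.
- For $x$ near $\bar x$, the ordinary SQP step $x^+$ is uniquely defined. It solves $0\in F(x)+F'(x)(x^+-x)+\mathcal N(x^+)$, and $\|x^+-\bar x\|\le c\|x-\bar x\|^2$.
- The ALSQP step is the ordinary SQP step from $(v_n,q_n)$.

**Theorem 5.7.** *Assume the hypotheses of [1, Theorem 5.12], and put*
$$t_n=\sqrt{1+\alpha}\,\|v_n-\bar v\|_{Y\times U}+\|q_n-\bar p\|_U .$$
*There are $\varepsilon,C>0$, independent of $\alpha$, such that $t_0\le\varepsilon$ implies that the ALSQP method is well defined, converges, and satisfies $t_{n+1}\le Ct_n^2\le t_n/2$ for all $n$.*

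*Proof.* Let $x=(v_n,q_n)$, $e=\|v_n-\bar v\|_{Y\times U}$ and $\mu=\|q_n-\bar p\|_U$. The point $x^+=(v_{n+1},p_{n+1})$ solves the linearized inclusion at $\bar x$ with
$$\xi=\big[F(\bar x)-F(x)-F'(x)(\bar x-x)\big]+(F'(\bar x)-F'(x))(x^+-\bar x).$$
Since $F$ is affine in $p$, the bracket equals
$$F(\bar v,\bar p)-F(v_n,\bar p)-F_v(v_n,q_n)(\bar v-v_n).$$
Its norm is at most $ce(e+\mu)$. For small $t_n$, the second term of $\xi$ can be absorbed, and we get $\|x^+-\bar x\|\le ce(e+\mu)$. Consequently,
$$\alpha\|r_{n+1}\|_U\le c\alpha\|y_{n+1}-y_n\|_Y^2\le c\alpha e^2 .$$
Thus $t_{n+1}\le ct_n^2$, and the claim follows by induction. □

### 5.5. Application to the parabolic problem

By Section 3, Theorem 5.5 applies to (E) for every admissible set considered there. For box constraints we also obtain quadratic convergence in the supremum norm.

**Corollary 5.8.** *Consider (E) with box constraints. Let $\bar u$ be stationary with $\mathcal Q>0$ on $C\setminus\{0\}$. If $N=3$, assume the convexity or concavity condition of Section 3. Then cases (i) and (ii) of Theorem 5.5 apply. Case (iii) applies if $\mathcal Q>0$ on $C_0\setminus\{0\}$. In each case, if $p_0\in L^\infty(\Sigma)$, then*
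$$\mathcal E_n=\|y_n-\bar y\|_Y+\|u_n-\bar u\|_\infty+\|z_n-\bar z\|_\infty+\|p_n-\bar p\|_\infty$$
*tends to zero, and $\mathcal E_{n+1}\le c(1+\alpha)\mathcal E_n^2$ for all large $n$.*

*Proof.* The first assertions follow from Lemma 4.2. Put $\hat e_n=\|y_n-\bar y\|_Y$, which tends to zero. The functional $G'(y_n)+G''(y_n)s_{n+1}$ has densities on $\Sigma$ and $\Omega$ bounded by $c(\hat e_n^2+\hat e_{n+1})$. So (5.11) and the $L^1$ bound for $S_n$ give
$$\|p_{n+1}-\bar p\|_\infty\le c(\hat e_n^2+\hat e_{n+1})+c\|q_n-\bar p\|_\infty(\hat e_n+\hat e_{n+1}).$$
For $n\ge1$ we have $\|q_n-\bar p\|_\infty\le\|p_n-\bar p\|_\infty+c\alpha\|s_n\|_Y^2$. Hence $p_n\to\bar p$ and $q_n\to\bar p$ in $L^\infty$.

By (4.1), $u_n$ is the pointwise projection of $(p_n-a_u)/\kappa$ onto $[u_a,u_b]$. Thus $\|h_n\|_\infty\le\|p_n-\bar p\|_\infty/\kappa$, and $\mathcal E_n\to0$.

For large $n$ we have $\|q_n-\bar p\|_\infty\le\min\{1,c\beta\mathcal E_n\}$. Using also (5.2) and the $L^6$ bound for $S_n$, we find
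$$\mathcal E_{n+1}\le c\hat e_{n+1}+c\beta\mathcal E_n^2\le c\|h_{n+1}\|_{L^6}+c\beta\mathcal E_n^2 .$$
Now use $\|h\|_{L^6}\le\|h\|_\infty^{2/3}\|h\|^{1/3}$, Young's inequality and (5.13). □

## 6. Test examples: sharpness of the exponents

The examples are finite dimensional and smooth, and (H1)–(H4) hold for a small ball $B$. Superscripts on vectors denote components.

### 6.1. The exponents 1/2 and 1/4

Let $\varphi(a)=e^a-1-a$, and let $\psi$ be a polynomial with
$$\psi(0)=\psi'(0)=\psi(1)=\psi''(1)=0,\qquad \psi''(0)=\tfrac12,\qquad \psi'(1)=3 .$$
Take $Y=U=\mathbb R^3$, write $y=(a,b,w)$, and put
$$f=\tfrac12|u|^2-a,\qquad \Lambda y=(a+b,b,w),\qquad U_{ad}=\{0\}\times\{0\}\times[0,1].$$
We consider the equation $\Lambda y+\phi(y)=u$ with two nonlinearities,
$$\phi_{\rm I}(y)=(\varphi(a)-\psi(w),0,0),\qquad \phi_{\rm II}(y)=(\varphi(a),\psi(w),0).$$
In both cases it reduces to $w=u^3$ and $e^a-1=\psi(w)$.

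The point $\bar y=\bar u=0$ is stationary, with $\bar p=(1,-1,0)$. Since $\ell''(0)y^2=a^2-w^2/2$, we have $\mathcal Q(h)\ge|h|^2/2$. So (UG) holds. The hypotheses of [1] hold as well, because in finite dimensions coercivity implies strong regularity [12]. By Lemma 2.1, $\phi_{\rm II}$ satisfies (H5).

**Theorem 6.1.** *Let $\alpha\ge16$, and start from $y_0=(\rho,0,0)$, $z_0=\phi(y_0)$, $p_0=\bar p$. Take $\rho=2\alpha^{-1/2}$ for $\phi_{\rm I}$ and $\rho=2\alpha^{-1/4}$ for $\phi_{\rm II}$. Then every subproblem has exactly one local solution, and $u_n=(0,0,1)\ne\bar u$ for all $n\ge3$.*

*Proof.* We follow the iteration as long as $w_n\in\{0,1\}$ and $w_n$ does not decrease. The linearization errors of $\psi$ then vanish. The updates are
$$a_{n+1}=a_n-1+e^{-a_n},\qquad p_{n+1}^1=-p_{n+1}^2=e^{-a_n}+q_n^1(1-e^{-a_n}),$$
with $q_0^1=1$ and $q_n^1=p_n^1+\alpha(e^{a_n}-1)$ for $n\ge1$. In particular, $0<a_{n+1}<a_n\le1$ and $q_n^1\ge1$.

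If $w_n=0$, the linearized state component $a$ does not depend on $w$. Up to a constant, the cost of the subproblem is
$$\tfrac12(1-\chi_n/2)\,w^2,$$
where $\chi_n=q_n^1$ for $\phi_{\rm I}$ and $\chi_n=p_n^1$ for $\phi_{\rm II}$. The only local solution is $w=0$ if $\chi_n<2$, and $w=1$ if $\chi_n>2$.

If $w_n=1$, the linearized state component is
$$a(w)=a_n-1+e^{-a_n}+3e^{-a_n}(w-1)\le a_n .$$
The derivative of the cost is
$$w-3e^{-a_n}+3q_n^1(a(w)-a_n)\le1-3/e<0 .$$
So the only local solution is $w=1$.

Finally, $a_1\ge\rho^2/3$ and $p_0^1=p_1^1=1$. Hence
$$q_1^1\ge1+\alpha\rho^2/3,\qquad p_2^1=1+\alpha(e^{a_1}-1)(1-e^{-a_1})\ge1+\alpha\rho^4/9 .$$
For $\phi_{\rm I}$ we get $w_1=0$ and $\chi_1>2$. For $\phi_{\rm II}$ we get $w_1=w_2=0$ and $\chi_2>2$. □

Thus the exponents in Theorem 5.5(i), Theorem 5.5(iii) and Theorem 5.7 cannot be decreased.

The condition on $q_0$ cannot be dropped either. For $\phi_{\rm I}$, start from $y_0=0$, $p_0=\bar p$ and $z_0=(-2/\alpha,0,0)$. Then $\chi_0=3$, and the same computation gives $w_n=1$ for all $n\ge1$. So a ball of starting points in which $z_0$ varies freely can, in general, only have a radius of order $1/\alpha$.

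### 6.2. The exponent 1/3

The last example uses nonunique solutions of the subproblems. Its cycle is reminiscent of Powell's examples for coordinate descent [11].

Take $Y=U=\mathbb R^6$, $K=I$ and $y^\circ=0$. Write controls as $u=(x,v,w,0,0)$ with $x\in\mathbb R^2$, and put $a=y^3$. Define
$$\phi(y)=\tfrac12\big(0,0,a^2,0,(y^1)^2,(y^2)^2\big),\qquad g(y)=-(y^1)^2-(y^2)^2,\qquad j(u)=w .$$
Then $(y^1,y^2)=x$ and $a+a^2/2=v$. By Lemma 2.1, (H5) holds. Let
$$P=\{(1,0),(1,1),(2,1),(2,2),(1,2)\}.$$
Let $U_{ad}$ be the convex hull of the compact set consisting of $0$ and the points
$$u(s,\xi)=\big(s\xi,\ s^{4/3},\ s^2(|\xi|^2+\tfrac18),\ 0,0\big),\qquad \xi\in P,\quad s\in\{8^{-1},8^{-2},\dots\}.$$
We call $s$ the scale of $u(s,\xi)$, and give the origin scale zero.

At $\bar y=\bar u=0$ we have $\bar p=0$ and $Q(u)=w-|x|^2$, which is also the reduced cost. Moreover, $Q(u(s,\xi))=s^2/8$ and $|u(s,\xi)|\le cs$. The function $Q(u)-\sigma|u|^2$ is concave, and for small $\sigma>0$ it is nonnegative at all generating points. Hence (QG) holds.

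**Theorem 6.2.** *Let $s\in\{8^{-1},8^{-2},\dots\}$ and $\alpha=8/s^2$. There is a starting point with $z_0=\phi(y_0)$, $p_0=\bar p$ and $|y_0-\bar y|\le4\alpha^{-1/3}$ for which some sequence of global solutions of the subproblems does not converge.*

*Proof.* Put $r=s^{4/3}$, and start from $y_0=(0,0,\rho,0,0,0)$. The multiplier equations give
$$p_{n+1}^5=p_{n+1}^6=0,\qquad (1+a_n)p_{n+1}^3=-q_n^3(a_{n+1}-a_n).$$

*Step 1. The first iterate.* The first subproblem minimizes $Q$. So $u_1=0$, $p_1^3=0$ and $a_1=\rho^2/(2+2\rho)$. The third component of $r_1$ is $a_1+a_1^2/2$, which is at least $\rho^2/4$ for $\rho\le1$. By continuity, it equals $r$ for some $\rho\le2\sqrt r=4\alpha^{-1/3}$. We fix this $\rho$.

*Step 2. The second iterate.* Since $(1+a_1)^2=1+2r\le2$, the next cost is
$$m(u)=Q(u)+\frac{\alpha r}{2(1+2r)}(v-r)^2\ge Q(u)+2s^2(1-v/r)^2 .$$
We claim that $m\ge s^2/8$ on $U_{ad}$. Write $u$ as a convex combination of generating points $u_{(i)}$, with weights $\theta_i$, scales $s_i$ and first components $x_{(i)}\in\mathbb R^2$. Put
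$$\tau=\sum_{s_i\ge s}\theta_i(s_i/s)^2,\qquad \theta=\sum_{s_i<s}\theta_i\ge1-\tau .$$
If $s_l<s\le s_i$, then $|x_{(i)}-x_{(l)}|\ge s_i/2$. Therefore
$$Q(u)=\sum_i\theta_iQ(u_{(i)})+\sum_{i<l}\theta_i\theta_l|x_{(i)}-x_{(l)}|^2\ge\frac{s^2}8\,\tau(1+2\theta).$$
If $\tau\ge1/2$, then $\tau(1+2\theta)\ge1$, and $Q(u)\ge s^2/8$. If $\tau<1/2$, then $v\le(\tau+1/16)r<3r/4$, and $2s^2(1-v/r)^2\ge s^2/8$. This proves the claim. Hence $u_2=u(s,(1,0))$ is a global solution.

*Step 3. The cycle.* As long as $v_n=r$, we have $a_n=a_1$ and $q_n^3=0$ for $n\ge2$. Suppose that the last step changed exactly one coordinate $x^i$, by $\pm s$, and that $x_n^i\ge s$. This is true for $n=2$. The next cost is then
$$Q(u)+2(x^i-x_n^i)^2\ \ge\ Q(u)+(x^i-x_n^i)^2 .$$
The right-hand side is concave. It is at least $s^2/8$ at generating points of scale at least $s$, and at least $(3s/4)^2$ at the others. So every point $u(s,\xi)$ with $s\xi^i=x_n^i$ is a global solution. We may therefore let $\xi$ run through
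$$(1,0),\ (1,1),\ (2,1),\ (2,2),\ (1,2),\ (1,1),\ (2,1),\ \dots$$
This sequence is eventually periodic with period four. □

For small $s$, all these controls lie in $U_\delta$, so they obey our selection rule. Hence the exponent in Theorem 5.5(ii) is optimal, and (UG) cannot be replaced by (QG) in case (iii).

Step 2 also shows that $Q\ge s^2/8$ wherever $v>3r/4$. Thus every $u(s,\xi)$ is a local minimizer, and local minimizers accumulate at $\bar u$. The optimality system is not strongly regular, yet Theorem 5.5(ii) gives quadratic convergence from all sufficiently close starting points.

## References

[1] N. Arada, J.-P. Raymond and F. Tröltzsch. On an augmented Lagrangian SQP method for a class of optimal control problems in Banach spaces. *Comput. Optim. Appl.*, 22:369–398, 2002.

[2] J. Bolte, S. Sabach and M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Math. Oper. Res.*, 43:1210–1232, 2018.

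[3] J. F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, New York, 2000.

[5] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

[6] E. Casas and F. Tröltzsch. Second order analysis for optimal control problems: improving results expected from abstract theory. *SIAM J. Optim.*, 22:261–279, 2012.

[7] D. Daners. Heat kernel estimates for operators with boundary conditions. *Math. Nachr.*, 217:13–41, 2000.

[8] G. B. Folland. *Real Analysis*, 2nd edition. Wiley, New York, 1999.

[9] K. Ito and K. Kunisch. Augmented Lagrangian-SQP methods in Hilbert spaces and application to control in the coefficients problems. *SIAM J. Optim.*, 6:96–125, 1996.

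[10] D. Kleis and E. W. Sachs. Convergence rate of the augmented Lagrangian SQP method. *J. Optim. Theory Appl.*, 95:49–74, 1997.

[11] M. J. D. Powell. On search directions for minimization algorithms. *Math. Programming*, 4:193–201, 1973.

[12] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62, 1980.

[13] F. Tröltzsch. On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations. *SIAM J. Control Optim.*, 38:294–312, 1999.
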